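\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NP}{\texttt{NP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\maxcut}{maxcut}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Hardness of the Trace Norm Contraction Coefficient\\ Directly from Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the trace norm contraction coefficient of an explicitly described quantum channel is \NP-hard to approximate within every constant multiplicative factor, even for unital quantum-classical channels. This contains the theorem of Delsol, Fawzi, Kochanowski and Ramachandran, who obtained the factors $1/\sqrt2+\varepsilon$ and $\sqrt{2/\pi}+\varepsilon$ from the hardness of Little Grothendieck Problems. Our proof uses elementary linear algebra and one outside result: the PCP theorem, in the form of a fixed gap for bounded-degree Max-Cut. A second short reduction, without the PCP theorem, shows that deciding whether the coefficient equals $1$ is \NP-hard for the same class of channels.
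\end{abstract}

\section{Introduction}

How well can one bit be sent through a given noisy channel? For a classical channel, it suffices to try all pairs of input symbols. For a quantum channel, Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} showed that the question is \NP-hard. Their hardness of approximation is inherited from two theorems of Bri\"et, Regev and Saket~\cite{BRS} on Little Grothendieck Problems. These in turn rest on Smooth Label Cover, hence on the PCP theorem and parallel repetition, and on dictatorship tests built from the Berry--Esseen theorem and from Clifford algebras. The aim of this paper is to keep only the PCP theorem from that list.

\subsection{Main Results}

With the best encoder and decoder, a uniform bit sent through a channel $\Phi$ is recovered with probability $\frac12+\frac12\eta_{\tr}(\Phi)$, where
\[
\eta_{\tr}(\Phi)=\max_{\rho\neq\sigma}\frac{\|\Phi(\rho)-\Phi(\sigma)\|_1}{\|\rho-\sigma\|_1}
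\]
is the \emph{trace norm contraction coefficient} and $\rho,\sigma$ range over input states. Channels are given explicitly, as described in Section~\ref{sec:notation}. An algorithm approximates $\eta_{\tr}$ within a factor $q$ if its output always lies between $q\,\eta_{\tr}(\Phi)$ and $\eta_{\tr}(\Phi)$.

\begin{theorem}[Hardness of approximation]\label{thm:main}
For every constant $q\in(0,1]$, it is \NP-hard to approximate $\eta_{\tr}(\Phi)$ within a factor $q$, even if $\Phi$ is promised to be unital and quantum-classical.
\end{theorem}

Taking $q=1/\sqrt2+\varepsilon$ and $q=\sqrt{2/\pi}+\varepsilon$ gives both parts of~\cite[Theorem~1]{DFKR}. Arbitrarily small $q$ cannot be reached through the Little Grothendieck Problems, since those have constant-factor approximation algorithms~\cite{Nesterov,NRV}. As in~\cite{DFKR}, the approximation is multiplicative, and we make no claim about constant additive error.

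The proof is in Section~\ref{sec:main}. It goes through a matrix norm $N(B)$, the largest operator norm obtainable by keeping one row from each block of rows of $B$. Three facts are needed: $N$ encodes Max-Cut with a small constant gap, $N$ is multiplicative on tensor products of nonnegative matrices, and $N$ is a known multiple of the contraction coefficient of an explicit measurement.

The second fact is an adaptation of the multiplicativity argument of Dinur and Steurer~\cite[Section~3.1]{DS}. For nonnegative $B$, the norm $N(B)$ is essentially their parameter $\lambda_+$ in transposed form. They relate $\lambda_+$ to the value of a game through expansion, whose role is played here by a large rank-one term. Reductions from Max-Cut and amplification by tensoring are familiar for $\ell_p\to\ell_q$ norms~\cite{HO,BV,BGGLT}. In the third fact, we follow~\cite{DFKR} in perturbing the completely depolarising channel by off-diagonal Hermitian blocks, and sums with random signs serve a related purpose in~\cite[Section~4]{BRS}. The new ingredient is the exact realisation of $N$ as a contraction coefficient, which makes tensoring available.

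We also give a direct proof of the other hardness result of~\cite{DFKR}, which concerns perfect transmission of a bit.

\begin{theorem}[Hardness of the complete case]\label{thm:complete}
Given a unital quantum-classical channel $\Phi$ of input dimension $d$, it is \NP-hard to distinguish $\eta_{\tr}(\Phi)=1$ from $\eta_{\tr}(\Phi)\le 1-\frac1{700d}$.
\end{theorem}

For general channels and an inverse polynomial gap, this is~\cite[Theorem~2]{DFKR}. The proof there passes through a verifier with two quantum proofs~\cite{LNN} and through non-commutative graphs, and its authors point out that it does not cover unital channels. Ours, in Section~\ref{sec:complete}, starts from 1-in-3 SAT. It uses the fact that two states are perfectly distinguished by a measurement exactly when each outcome is impossible for one of them. A similar condition is known in phase retrieval as the failure of the complement property~\cite{BCE}. Zero-error transmission through quantum-classical channels given as circuits was studied in~\cite{BS}.

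\section{Notation and preliminary facts}\label{sec:notation}

We write $\langle u,v\rangle=u^*v$ and $\|u\|$ for the Euclidean inner product and norm, and $e_i$ for the standard basis vectors. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ the operator norm.

A POVM on $\C^d$ is a finite family of positive semidefinite matrices $M_i$ summing to $I$. It defines the \emph{quantum-classical channel}
\[
\Phi(\rho)=\sum_i\tr(M_i\rho)\,e_ie_i^T .
\]
If every $M_i$ has trace $1$, then there are exactly $d$ outcomes and $\Phi(I)=I$, so $\Phi$ is unital.

Our reductions output POVMs with real rational entries. These convert in polynomial time to the input model of~\cite{DFKR}, which is a list of Kraus operators with algebraic entries. Indeed, as observed there, symmetric Gaussian elimination writes a rational positive semidefinite matrix as $M_i=\sum_{j} r_{ij}g_{ij}g_{ij}^T$, with at most $d$ terms, rational $r_{ij}>0$ and rational vectors $g_{ij}$. The matrices $\sqrt{r_{ij}}\,e_ig_{ij}^T$ are then Kraus operators of $\Phi$.

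The following formula is standard~\cite{Ruskai}, and we include its proof.

\begin{lemma}\label{lem:pure}
For every channel, $\eta_{\tr}(\Phi)=\frac12\max_{\rho,\sigma}\|\Phi(\rho)-\Phi(\sigma)\|_1$. For a quantum-classical channel,
\begin{equation}\label{eq:pure}
\eta_{\tr}(\Phi)=\frac12\max_{\|w\|=\|w'\|=1}\sum_i\bigl|\langle w,M_iw\rangle-\langle w',M_iw'\rangle\bigr| .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $\ge$ holds because $\|\rho-\sigma\|_1\le2$. Conversely, normalising the positive and negative parts of $\rho-\sigma$ gives states $\rho',\sigma'$ with $\rho-\sigma=\frac12\|\rho-\sigma\|_1(\rho'-\sigma')$, which proves $\le$. By convexity the maximum is attained at pure states, and this gives~\eqref{eq:pure}.
\end{proof}

\section{\NP-hardness of approximating the contraction coefficient}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. For a graph $G=(V,E)$ and $\tau:V\to\{0,1\}$, let $\cut(\tau)$ be the number of edges whose endpoints receive different values, and let $\maxcut(G)=\max_\tau\cut(\tau)$. We start from the following classical form of the PCP theorem. Graphs have no loops, and parallel edges are allowed.

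\begin{theorem}[\cite{PY,ALMSS}; for degree three, \cite{BK}]\label{thm:pcp}
There is a rational constant $\gamma\in(0,1)$ such that, given a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $3$, and an integer $0\le K\le|E|$, it is \NP-hard to distinguish $\maxcut(G)\ge K$ from $\maxcut(G)\le K-\gamma n$.
\end{theorem}

Neither the value of $\gamma$ nor that of the degree bound will matter. The reduction passes through the norm of a matrix as a map from $\ell_2$ to $\ell_2(\ell_\infty)$.

\begin{definition}
Let $B$ be a real matrix with rows indexed by $X\times\Sigma$ and columns indexed by $Y$. For a labelling $\tau:X\to\Sigma$, let $B_\tau$ be the submatrix formed by the rows $(x,\tau(x))$, $x\in X$. We set
\[
N(B)=\max_\tau\|B_\tau\|_\infty .
\]
\end{definition}

Since the labels are chosen independently for each $x$, the number $N(B)$ is the smallest constant such that
\begin{equation}\label{eq:N}
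\sum_{x\in X}\max_{a\in\Sigma}|(Bu)_{x,a}|^2\le N(B)^2\|u\|^2\qquad\text{for all }u\in\C^Y .
\end{equation}

The first step encodes cuts as labellings. A large constant block keeps the top singular vector close to the uniform vector, on which the quadratic form counts cut edges.

\begin{lemma}[From $G$ to $B$]\label{lem:cut}
Let $G=(V,E)$ have $n$ vertices and maximum degree at most $3$, and let $t$ be a positive integer. One can construct in polynomial time a $4n\times4n$ matrix $B$ with nonnegative rational entries and $\Sigma=\{0,1\}$ such that
\[
0\le N(B)^2-t^2-\frac2n\bigl(|E|+\maxcut(G)\bigr)\le\frac{81}{t^2}.
\]
\end{lemma}

\begin{proof}
Replace each edge by two opposite arcs. Take $X=V$, with one column for each arc and $n$ extra columns. On the arc columns, row $(x,0)$ is the indicator of the arcs leaving $x$, and row $(x,1)$ is the indicator of the arcs entering $x$. All entries of the extra columns equal $t/n$.

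Let $z=n^{-1/2}(1,\dots,1)^T\in\R^V$. Taking inner products of rows, we find for every labelling $\tau$ that
\[
B_\tau B_\tau^T=t^2zz^T+Q ,
\]
where $Q$ is the diagonal matrix of degrees plus the adjacency matrix of the edges cut by $\tau$. The matrix $Q$ is symmetric and nonnegative with row sums at most $6$, so $\|Q\|_\infty\le6$. Put $\mu=\langle z,Qz\rangle=\frac2n(|E|+\cut(\tau))$. Testing on $z$ gives $\|B_\tau\|_\infty^2\ge t^2+\mu$. Conversely, write a real unit vector as $f=\lambda z+g$ with $g\perp z$ and $\beta=\|g\|\le1$. Then
\[
\langle f,B_\tau B_\tau^Tf\rangle\le t^2(1-\beta^2)+\mu+12\beta+6\beta^2\le t^2+\mu+18\beta-t^2\beta^2\le t^2+\mu+\frac{81}{t^2}.
\]
Maximising over $\tau$ proves the inequalities. Finally, $B$ has $2n$ rows and at most $4n$ columns. We make it $4n\times4n$ by adding zero columns and $n$ new elements of $X$ with zero rows, which does not change $N(B)$.
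\end{proof}

The second step amplifies the gap. We index the rows of $B\otimes B'$ by $(X\times X')\times(\Sigma\times\Sigma')$.

\begin{lemma}[From $B$ to $B^{\otimes k}$; after~\cite{DS}]\label{lem:tensor}
If $B'$ has nonnegative entries, then $N(B\otimes B')=N(B)N(B')$.
\end{lemma}

\begin{proof}
The product of two labellings $\tau,\tau'$ selects the submatrix $B_\tau\otimes B'_{\tau'}$, which proves $\ge$. For the converse, let $u=\sum_{y\in Y'}u_y\otimes e_y$ with $u_y\in\C^Y$, and define $f_x\in\R^{Y'}$ by $f_x(y)=\max_a|(Bu_y)_{x,a}|$. Since $B'$ is nonnegative,
\[
\bigl|((B\otimes B')u)_{(x,x'),(a,a')}\bigr|=\Bigl|\sum_yB'_{(x',a'),y}\,(Bu_y)_{x,a}\Bigr|\le(B'f_x)_{x',a'} .
\]
Square, maximise over $(a,a')$ and sum over $(x,x')$. By~\eqref{eq:N}, applied first to $B'$ and then to $B$, the result is at most
\[
N(B')^2\sum_x\|f_x\|^2=N(B')^2\sum_y\sum_x\max_a|(Bu_y)_{x,a}|^2\le N(B')^2N(B)^2\|u\|^2 .\qedhere
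\]
\end{proof}

The last step turns the matrix into a measurement. One half of the input vector will carry the vector $u$ in~\eqref{eq:N}, and the other half will choose the labelling.

\begin{lemma}[From $B$ to $\Phi$]\label{lem:channel}
Let $B$ be a non-zero rational $m\times m$ matrix with $\Sigma=\{0,1\}^k$. One can construct in polynomial time a unital quantum-classical channel $\Phi$ of dimension $2m$ and a rational $\kappa>0$ such that $\eta_{\tr}(\Phi)=\kappa N(B)$.
\end{lemma}

\begin{proof}
For $x\in X$ and $s\in\Sigma$, let $D_{x,s}$ be the diagonal matrix on $\C^{X\times\Sigma}$ with entry $(-1)^{s\cdot a}$ at $(x,a)$ for each $a\in\Sigma$, and zeros elsewhere. Let $1/\alpha$ be the sum of the absolute values of the entries of $B$. On $\C^Y\oplus\C^{X\times\Sigma}$, define
\[
H_{x,s}=\begin{pmatrix}0&B^TD_{x,s}\\ D_{x,s}B&0\end{pmatrix},\qquad M_{x,s}^\pm=\frac{I\pm\alpha H_{x,s}}{2m}.
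\]
As $\alpha\|H_{x,s}\|_\infty\le\alpha\|B\|_\infty\le1$, the $2m$ matrices $M^\pm_{x,s}$ form a POVM. Each has trace $1$, so the associated channel $\Phi$ is unital. By~\eqref{eq:pure},
\begin{equation}\label{eq:eta}
\eta_{\tr}(\Phi)=\frac{\alpha}{2m}\max_{\|w\|=\|w'\|=1}\sum_{x,s}\bigl|\langle w,H_{x,s}w\rangle-\langle w',H_{x,s}w'\rangle\bigr| ,
\end{equation}
and for $w=u\oplus v$ we have
\begin{equation}\label{eq:form}
\langle w,H_{x,s}w\rangle=2\operatorname{Re}\sum_a(-1)^{s\cdot a}\,\overline{v_{x,a}}\,(Bu)_{x,a}.
\end{equation}
We show that the maximum in~\eqref{eq:eta} equals $2^{k+1}N(B)$, which proves the lemma with $\kappa=2^k\alpha/m$.

For the upper bound, Cauchy--Schwarz and the orthogonality of the characters of $\{0,1\}^k$ give $\sum_s|\sum_a(-1)^{s\cdot a}c_a|\le2^k\|c\|$ for all $c\in\C^\Sigma$. Hence, for a unit vector $w=u\oplus v$, writing $v_x=(v_{x,a})_a$,
\[
\sum_{x,s}|\langle w,H_{x,s}w\rangle|\le2^{k+1}\sum_x\|v_x\|\max_a|(Bu)_{x,a}|\le2^{k+1}N(B)\|u\|\|v\|\le2^kN(B).
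\]
The middle inequality is Cauchy--Schwarz followed by~\eqref{eq:N}. The same bound holds for $w'$.

For the lower bound, take an optimal labelling $\tau$. The top singular vectors of $B_\tau$ give real unit vectors $u$ and $v$, with $v$ supported on the pairs $(x,\tau(x))$, such that $\langle v,Bu\rangle=N(B)$. Let $w=(u\oplus v)/\sqrt2$ and $w'=(u\oplus-v)/\sqrt2$. The sum in~\eqref{eq:form} now has a single term, so the sum in~\eqref{eq:eta} equals
\[
2^{k+1}\sum_x\bigl|v_{x,\tau(x)}(Bu)_{x,\tau(x)}\bigr|\ge2^{k+1}N(B).\qedhere
\]
\end{proof}

It remains to compose the three steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $t\ge1$ with $81/t^2\le\gamma$, let $\theta=1-\gamma/(t^2+6)$, and fix an even $k\ge2$ with $\theta^{k/2}<q$. Given an instance $(G,K)$ of Theorem~\ref{thm:pcp}, construct $B$ by Lemma~\ref{lem:cut} and put
\[
c=t^2+\frac2n(|E|+K)\le t^2+6 .
\]
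If $\maxcut(G)\ge K$, then $N(B)^2\ge c$. If $\maxcut(G)\le K-\gamma n$, then $N(B)^2\le c-2\gamma+\gamma\le\theta c$.

Now apply Lemma~\ref{lem:channel} to $B^{\otimes k}$. As $k$ is constant, this takes polynomial time. By Lemma~\ref{lem:tensor}, the resulting unital quantum-classical channel satisfies $\eta_{\tr}(\Phi)=\kappa N(B)^k$. An approximation within a factor $q$ is therefore at least $q\kappa c^{k/2}$ in the first case, and at most $\theta^{k/2}\kappa c^{k/2}$ in the second. Since $\theta^{k/2}<q$, it distinguishes the two cases.
\end{proof}

\begin{remark}
The channel has dimension $d=2(4n)^k$. For fixed $\varepsilon\in(0,1)$, take $k=2\lceil(\log n)^{1/\varepsilon}\rceil$. Then $(\log d)^{1-\varepsilon}=O(k^{1-\varepsilon^2})$, while the gap is $2^{\Omega(k)}$. Hence no polynomial-time algorithm achieves the factor $2^{-(\log d)^{1-\varepsilon}}$, unless every problem in \NP{} can be solved in deterministic quasi-polynomial time.
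\end{remark}

\section{\NP-hardness of deciding whether the coefficient is one}\label{sec:complete}

In this section we prove Theorem~\ref{thm:complete}, independently of Section~\ref{sec:main}. We reduce from \emph{positive 1-in-3 SAT}: given Boolean variables $1,\dots,n-1$ and clauses, each a set of three variables, is there an assignment making exactly one variable true in each clause? This problem is \NP-complete~\cite{Schaefer},~\cite[Problem~LO4]{GJ}.

Index $\R^n$ by $0,\dots,n-1$, and represent the clause $\{i,j,l\}$ by the vector $c=e_0+e_i+e_j+e_l$. The instance is satisfiable if and only if some $x\in\{\pm1\}^n$ is orthogonal to all clause vectors: normalise $x_0=1$ and read $+1$ as true. Let $P$ consist of the following pairs of vectors:
\[
(e_i+e_j,\ e_i-e_j)\ \text{ and }\ (e_i-e_j,\ e_i+e_j)\ \text{ for all } i\ne j,\qquad (c,\ e_0)\ \text{ for each clause } c .
\]
A solution $x$ satisfies $\langle a,x\rangle\langle b,x\rangle=0$ for all $(a,b)\in P$. The next lemma is a robust converse. Set $\varepsilon=1/(20\sqrt n)$.

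\begin{lemma}\label{lem:round}
Suppose that $u,v\in\C^n$ have norm at least $1/2$ and satisfy
\begin{equation}\label{eq:or}
\min\{|\langle a,u\rangle|,|\langle b,v\rangle|\}<\varepsilon\qquad\text{for all }(a,b)\in P .
\end{equation}
Then the instance is satisfiable.
\end{lemma}

\begin{proof}
If $|u_i|\ge\varepsilon$, then for each $j\neq i$ one of $|u_i\pm u_j|$ is at least $\varepsilon$. By~\eqref{eq:or}, every $v_j$ is then within $\varepsilon$ of $v_i$ or of $-v_i$. The same holds with $u$ and $v$ exchanged.

Both vectors have a coordinate of modulus at least $10\varepsilon$. By the previous paragraph, the moduli of any two coordinates of the same vector differ by at most $2\varepsilon$, so $|u_0|,|v_0|\ge8\varepsilon$. Since $|v_0|\ge\varepsilon$, there are signs $x_j$ with $|u_j-x_ju_0|<\varepsilon$ for all $j$, and~\eqref{eq:or} gives $|\langle c,u\rangle|<\varepsilon$ for each clause $c$. Thus $|u_0|\,|\langle c,x\rangle|<\varepsilon+4\varepsilon$, and the integer $\langle c,x\rangle$ must be zero.
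\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $p=|P|$, $L=16p$ and $\delta=\varepsilon^2/(49p)$. On $\C^n\oplus\C^n$, consider the matrices
\begin{gather*}
M_{a,b}^\pm=\frac1L(a\oplus\pm b)(a\oplus\pm b)^T\quad\text{for }(a,b)\in P,\\
R_1=\Bigl(I-\frac2L\sum_{(a,b)\in P}aa^T\Bigr)\oplus0,\qquad R_2=0\oplus\Bigl(I-\frac2L\sum_{(a,b)\in P}bb^T\Bigr).
\end{gather*}
They sum to the identity. Since $\|a\|,\|b\|\le2$, we have $R_1\succeq\frac12I\oplus0$ and $R_2\succeq0\oplus\frac12I$. They therefore form a POVM, whose channel we call $\Psi$.

If $x$ is a solution, then every outcome has probability zero for one of the unit vectors $(x\oplus0)/\sqrt n$ and $(0\oplus x)/\sqrt n$. Hence $\eta_{\tr}(\Psi)=1$.

Conversely, suppose that $\eta_{\tr}(\Psi)>1-\delta$, and let $w=u\oplus u'$ and $w'=v'\oplus v$ attain the maximum in~\eqref{eq:pure}. Two probability distributions $\pi,\pi'$ satisfy $\frac12\sum_i|\pi_i-\pi'_i|=1-\sum_i\min\{\pi_i,\pi'_i\}$, so every outcome has probability less than $\delta$ for $w$ or for $w'$. The outcome $R_1$ shows that $\|u\|^2$ or $\|v'\|^2$ is less than $2\delta$, and $R_2$ shows the same for $\|u'\|^2$ or $\|v\|^2$. The two halves of a unit vector cannot both be this small. After exchanging $w$ and $w'$ if necessary, we thus have $\|u'\|^2,\|v'\|^2<2\delta$ and $\|u\|,\|v\|\ge1/2$. The outcome $M^+_{a,b}$ now shows that $|\langle a,u\rangle+\langle b,u'\rangle|$ or $|\langle a,v'\rangle+\langle b,v\rangle|$ is less than $\sqrt{L\delta}$. Therefore
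\[
\min\{|\langle a,u\rangle|,|\langle b,v\rangle|\}<\sqrt{L\delta}+2\sqrt{2\delta}\le7\sqrt{p\delta}=\varepsilon ,
\]
and the instance is satisfiable by Lemma~\ref{lem:round}.

Finally, we make the channel unital. For each element $M$ of the POVM, $\nu_M=L\tr(M)$ is a positive integer. Replace $M$ by $\nu_M$ copies of $(M\otimes I_L)/\nu_M$. This gives a POVM in dimension $d=2nL$ whose elements all have trace $1$, hence a unital quantum-classical channel $\Phi$. It discards the second tensor factor, applies $\Psi$, and splits each outcome into equally likely copies. The partial trace maps states onto states, and the splitting preserves trace distances, so $\eta_{\tr}(\Phi)=\eta_{\tr}(\Psi)$ by Lemma~\ref{lem:pure}. Since $d=32np$, we have $\delta=1/(19600\,np)\ge1/(700d)$, and the construction takes polynomial time.
\end{proof}

\end{document}
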